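\documentclass[nofootinbib,amsmath,amssymb]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Xt}{\mathbf{X}^\dagger}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\wA}{\mathbf{A}}
\newcommand{\wB}{\mathbf{B}}
\newcommand{\wC}{\mathbf{C}}
\newcommand{\wM}{\mathbf{M}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\mm}[2]{\mathcal{O}_{#1}^{#2}}

\begin{document}

\title{Two-Block Mixed-Moments of Large Gaussian Elliptic Matrices from a Commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\X$ be an $N\times N$ Gaussian elliptic matrix of parameter $\rho\in[-1,1]$, built from two independent GOE matrices. Dessertaine expressed the limit of $N^{-1}\E{\mathrm{Tr}(\X^n(\Xt)^m)}$, for fixed $n,m$ and $N\to\infty$, as a polynomial in $\rho$ whose coefficients are products of Catalan triangular numbers. We give a short proof of this formula, starting from the definition of $\X$. One Gaussian integration by parts yields a recursion for these moments. The commutator of the unilateral shift $S$ with its transpose yields the same recursion for the tridiagonal matrix $T=S+\rho S^\top$. The limit is therefore the scalar product of the first columns of $T^n$ and $T^m$, and these columns are given by Pascal's rule. The proof covers all parities at once. It uses neither asymptotic freeness nor any enumeration of pairings, diagrams or paths.
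\end{abstract}
\maketitle

\section{Introduction}

\subsection{General setting}

Large linear systems with random couplings are a standard model for ecosystems and neural networks. Suppose that $\mathbf{v}(t+1)=\X\mathbf{v}(t)$, where $\X$ is an $N\times N$ matrix and $\mathbf{v}(0)$ is uniform on the unit sphere. Averaged over the initial condition, the overlap $\mathbf{v}(m)^\dagger\mathbf{v}(n)$ equals $\tau(\X^n(\Xt)^m)$, where $\tau=N^{-1}\mathrm{Tr}$. When $\X$ is not normal, such a \emph{mixed-moment} cannot in general be read from the eigenvalues, and calls for a computation of its own. The elliptic ensemble \cite{sommers}, in which one parameter tunes the correlation between reciprocal couplings, is the basic test case.

\subsection{Gaussian Elliptic Matrices}

We work with the model of Dessertaine \cite{dessertaine}. Let $\W_1,\W_2$ be independent\footnote{In \cite{dessertaine} the two matrices are called free, which independent GOE matrices become as $N\to\infty$.} matrices from the Gaussian Orthogonal Ensemble (GOE). Each is real, symmetric, centered and Gaussian, with $\E{\W_{ij}\W_{kl}}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. For $\rho\in[-1,1]$ and integers $n,m\geq0$, set
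\begin{equation}
    \X=\alpha\W_1+\mathrm{i}\beta\W_2,\qquad \alpha=\sqrt{\frac{1+\rho}{2}},\quad\beta=\sqrt{\frac{1-\rho}{2}},\qquad
    \mm{n}{m}(\rho)=\lim_{N\to\infty}\E{\tau\left(\X^n(\Xt)^m\right)}.
    \label{eq:def}
\end{equation}

In \cite{dessertaine}, asymptotic freeness and the moment-cumulant formula \cite{nica} turn $\mm{n}{m}(\rho)$ into a weighted sum over non-crossing pairings (see also \cite{adhikari}). The pairings are sorted by the number of pairs joining an $\X$ to an $\Xt$, and each class is counted in two ways: by nested convolutions of Catalan numbers, and by a bijection with Temperley-Lieb diagrams of given rank, whose number is quoted from \cite{benkart}. The shortest self-contained version of this count that we know is classical: encode a pairing as a Dyck path, cut the path after $n$ steps, and apply the reflection principle to each half. It still rests on the reduction from matrices to non-crossing pairings.

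A second, older route goes through resolvents. For elliptic matrices with $|\rho|<1$ and large $|z|,|w|$, the quantity $\tau((z-\X)^{-1}(w-\Xt)^{-1})$ tends to $g(z)g(w)/(1-g(z)g(w))$, where $g$ is the solution of $g=1/(z-\rho g)$ vanishing at infinity. This goes back to the diagrammatic computations of Mehlig and Chalker \cite{mehlig} (see also \cite{nowak}). It was proved, for entries that need not be Gaussian, by Erd\H{o}s, Kr\"uger and Renfrew \cite[Theorem~2.7 and Remark~2.8]{ekr}, using Hermitization and local laws. The moments can then be extracted by Lagrange inversion.

\subsection{Outline of the paper and main result}

We give a new proof of the main theorem of \cite{dessertaine}. \emph{For all $\rho\in[-1,1]$ and all integers $n,m\geq0$, the limit in \eqref{eq:def} exists and}
\begin{equation}
    \mm{n}{m}(\rho)=\begin{dcases*}
    \sum_{k=0}^{u\wedge v}\rho^{u+v-2k}\frac{(2k+1)^2}{(u+k+1)(v+k+1)}\binom{2u}{u+k}\binom{2v}{v+k} & if $n=2u$, $m=2v$,\\
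    \sum_{k=0}^{u\wedge v}\rho^{u+v-2k}\frac{4(k+1)^2}{(u+k+2)(v+k+2)}\binom{2u+1}{u+k+1}\binom{2v+1}{v+k+1}& if $n=2u+1$, $m=2v+1$,\\
    0& otherwise,
    \end{dcases*}
    \label{eq:main}
\end{equation}
where $u\wedge v=\min(u,v)$ and $0^0=1$.

The idea is to trade $\X$ for a single deterministic matrix. Let $e_0,e_1,\ldots$ be the standard basis of $\ell^2(\mathbb{N})$, and define $T$ by
\begin{equation}
    Te_0=e_1,\qquad Te_\ell=e_{\ell+1}+\rho\,e_{\ell-1}\quad(\ell\geq1).
    \label{eq:T}
\end{equation}
We will show that, for fixed $n$ and $m$,
\begin{equation}
    \E{\tau\left(\X^n(\Xt)^m\right)}=\langle T^me_0,T^ne_0\rangle+O(N^{-1}).
    \label{eq:key}
\end{equation}
Formula \eqref{eq:main} is this scalar product written in coordinates.

In Section~\ref{sec:loop} we derive the usual loop (Schwinger-Dyson) equation for $\X$. It is standard \cite{guionnet,mingo}, and a reader who knows it may start from \eqref{eq:loop}. In Section~\ref{sec:explicit} we solve it with a commutator, which gives \eqref{eq:key}, and we compute $T^ne_0$. Two ideas there are borrowed from Voiculescu: modelling moments by polynomials in a shift and its adjoint \cite{voiculescu86}, and reading a rank-one commutator as an integration by parts \cite{voiculescu98}. Our contribution is to apply them to the words $(\Xt)^m\X^n$. The loop equation closes on these words and a single shift solves it, so that nothing is left to count. No result from the works cited above enters the proof.

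\section{Loop equation for the mixed-moments\label{sec:loop}}

\subsection{An exact formula}

A \emph{word} is a product of the letters $\X$ and $\Xt$, the empty word being the identity. A \emph{trace product} is a finite, possibly empty, product of normalized traces of words. Both letters are symmetric matrices, so the transpose of a word is a word. By \eqref{eq:def}, for either letter $\Y$,
\begin{equation}
    \E{\X_{ji}\Y_{kl}}=\frac{c_\Y}{N}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\qquad c_\X=\alpha^2-\beta^2=\rho,\qquad c_{\Xt}=\alpha^2+\beta^2=1.
    \label{eq:cov}
\end{equation}
Our only tool is Gaussian integration by parts: if $g_0,\ldots,g_r$ are complex linear combinations of centered, jointly Gaussian real variables, then $\E{g_0g_1\cdots g_r}=\sum_{s=1}^r\E{g_0g_s}\mathbb{E}\big[\prod_{t\neq0,s}g_t\big]$.

Take a word $\wA$ and a trace product $F$, and apply this rule to $\tau(\wA\X)F=N^{-1}\sum_{i,j}\wA_{ij}\X_{ji}F$ with $g_0=\X_{ji}$. By \eqref{eq:cov}, it deletes $\X_{ji}$ and replaces each remaining letter $\Y$ in turn by $c_\Y(\mathbf{E}^{ij}+\mathbf{E}^{ji})/N$, where the $\mathbf{E}^{ij}$ are the matrix units. For a letter of $\wA=\wB\Y\wC$ we use $(\wB(\mathbf{E}^{ij}+\mathbf{E}^{ji})\wC)_{ij}=\wB_{ii}\wC_{jj}+\wB_{ij}\wC_{ij}$. For a letter of $F$ we use $\sum_{i,j}\wA_{ij}(\mathbf{E}^{ij}+\mathbf{E}^{ji})=\wA+\wA^\top$. This gives
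\begin{equation}
\begin{split}
    \E{\tau(\wA\X)F}={}&\sum_{\wA=\wB\Y\wC}c_\Y\,\E{\left(\tau(\wB)\tau(\wC)+\frac1N\tau(\wB\wC^\top)\right)F}\\
    &+\frac{1}{N^2}\sum_{F=\tau(\wB\Y\wC)G}c_\Y\,\E{\tau\left(\wB(\wA+\wA^\top)\wC\right)G}.
\end{split}
    \label{eq:exact}
\end{equation}
The sums have one term for each occurrence of a letter $\Y$ in $\wA$ and in $F$ respectively, and $G$ is the product of the other factors of $F$.

\subsection{From finite to large dimension}

Every fixed trace product has expectation $O(1)$ as $N\to\infty$, by induction on its number of letters. With no letter, it equals $1$. Otherwise, by cyclicity, it or its complex conjugate has the form $\tau(\wA\X)F$, and the right-hand side of \eqref{eq:exact} only involves trace products with two letters fewer, with bounded coefficients. Hence \eqref{eq:exact} reduces to the loop equation
\begin{equation}
    \E{\tau(\wA\X)F}=\sum_{\wA=\wB\Y\wC}c_\Y\,\E{\tau(\wB)\tau(\wC)F}+O(N^{-1}).
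    \label{eq:loop}
\end{equation}

\section{\texorpdfstring{Explicit formula for $\mm{n}{m}(\rho)$}{Explicit formula}\label{sec:explicit}}

\subsection{Solution of the loop equation: mapping to a tridiagonal matrix}

Let $S$ be the shift $Se_\ell=e_{\ell+1}$, so that $T=S+\rho S^\top$. The commutator $S^\top S-SS^\top$ is the projector $P=e_0e_0^\top$, and therefore
\begin{equation}
    TS-ST=\rho P=c_\X P,\qquad T^\top S-ST^\top=P=c_{\Xt}P.
    \label{eq:comm}
\end{equation}
For a word $\wA$, let $\widehat{\wA}$ be the result of substituting $T$ for $\X$ and $T^\top$ for $\Xt$, and let $\omega(\wA)=e_0^\top\widehat{\wA}e_0$ be its corner entry. We have $Te_0=Se_0$ and $e_0^\top S=0$. Moving $S$ across $\widehat{\wA}$ one letter at a time with \eqref{eq:comm}, we get
\begin{equation}
    \omega(\wA\X)=e_0^\top\big(\widehat{\wA}S-S\widehat{\wA}\big)e_0
    =\sum_{\wA=\wB\Y\wC}c_\Y\,e_0^\top\widehat{\wB}P\widehat{\wC}e_0
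    =\sum_{\wA=\wB\Y\wC}c_\Y\,\omega(\wB)\,\omega(\wC).
    \label{eq:loopT}
\end{equation}
This is the same recursion as \eqref{eq:loop}. We deduce, by induction on $n+m$, that
\begin{equation}
    \E{\tau(\wM)F}=\omega(\wM)\,\E{F}+O(N^{-1})\qquad\text{for $\wM=(\Xt)^m\X^n$ and every trace product $F$.}
    \label{eq:induction}
\end{equation}
The empty word is trivial. If $n\geq1$, write $\wM=\wA\X$. In every splitting $\wA=\wB\Y\wC$, the words $\wB$ and $\wC$ are shorter than $\wM$ and of the same form. Two uses of the induction hypothesis give $\E{\tau(\wB)\tau(\wC)F}=\omega(\wB)\omega(\wC)\E{F}+O(N^{-1})$, and \eqref{eq:induction} follows from \eqref{eq:loop} and \eqref{eq:loopT}. If $n=0$, take the complex conjugate of the case just proved for $\X^m$ and $\overline{F}$, noting that $\omega((\Xt)^m)=\omega(\X^m)$ is real.

Since $\tau(\wM)=\tau(\X^n(\Xt)^m)$ and $\omega(\wM)=\langle T^me_0,T^ne_0\rangle$, the choice $F=1$ proves \eqref{eq:key}.

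\subsection{\texorpdfstring{Polynomial expression for $\mm{n}{m}(\rho)$}{Polynomial expression}}

Put $b(n,j)=\binom{n}{j}-\binom{n}{j-1}$, where binomial coefficients with a negative lower index vanish. Then
\begin{equation}
    T^ne_0=\sum_{0\leq j\leq n/2}b(n,j)\,\rho^j\,e_{n-2j}.
    \label{eq:column}
\end{equation}
This holds for $n=0$. If we apply $T$ to the right-hand side, the coefficient of $e_{n+1-2j}$, for $0\leq j\leq(n+1)/2$, is $(b(n,j)+b(n,j-1))\rho^j$. The extreme values of $j$ are no exception, because $b(n,-1)=0$, and $b(n,j)=0$ when $2j=n+1$. By Pascal's rule this coefficient is $b(n+1,j)\rho^j$, which proves \eqref{eq:column} by induction.

If $n$ and $m$ have different parities, $T^ne_0$ and $T^me_0$ have disjoint supports and $\mm{n}{m}(\rho)=0$. Otherwise write $n=2u+r$ and $m=2v+r$ with $r\in\{0,1\}$. Multiplying the coordinates along each $e_{2k+r}$ and summing, we find
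\begin{equation}
    \mm{n}{m}(\rho)=\sum_{k=0}^{u\wedge v}\rho^{u+v-2k}\,b(n,u-k)\,b(m,v-k).
    \label{eq:unified}
\end{equation}
Finally, $\binom{n}{j-1}=\frac{j}{n-j+1}\binom{n}{j}$ gives
\begin{equation}
    b(2u+r,u-k)=\frac{2k+r+1}{u+k+r+1}\binom{2u+r}{u+k+r}.
\end{equation}
The cases $r=0$ and $r=1$ of \eqref{eq:unified} are thus the first two lines of \eqref{eq:main}, and the proof is complete.

As an illustration, $T^2e_0=e_2+\rho e_0$ and $T^6e_0=e_6+5\rho e_4+9\rho^2e_2+5\rho^3e_0$ give $\mm{6}{2}(\rho)=9\rho^2+5\rho^4$. Likewise, $T^3e_0=e_3+2\rho e_1$ and $T^5e_0=e_5+4\rho e_3+5\rho^2e_1$ give $\mm{5}{3}(\rho)=4\rho+10\rho^3$. Both values agree with the diagrams listed in \cite{dessertaine}.

\subsection{\texorpdfstring{Special values for $\rho$}{Special values}}

The classical cases can be read directly from \eqref{eq:key}. For $\rho=0$ we have $T^ne_0=e_n$, so $\mm{n}{m}(0)=\delta_{nm}$. For $\rho=\pm1$ we have $T^\top=\pm T$. When $n+m=2L$, it follows from \eqref{eq:column} that
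\begin{equation}
    \mm{n}{m}(\pm1)=(\pm1)^m\,e_0^\top T^{2L}e_0=(\pm1)^{m+L}\frac{1}{L+1}\binom{2L}{L}.
\end{equation}
The Catalan numbers thus appear without any summation identity.

\section{Conclusion and extension}

We have derived \eqref{eq:main} from the definition of $\X$ with one integration by parts, one commutator and Pascal's rule. The argument also gives self-averaging: taking $F=1$ and $F=\overline{\tau(\wM)}$ in \eqref{eq:induction} shows that, for fixed $n,m$, the trace $\tau(\X^n(\Xt)^m)$ converges to $\mm{n}{m}(\rho)$ in mean square. It applies equally when $\W_1,\W_2$ are independent matrices from the Gaussian Unitary Ensemble with entries of variance $1/N$. The only change is that the terms containing a transpose disappear from \eqref{eq:exact}.

Although the proof does not use free probability, that theory explains where $T$ comes from. By Voiculescu's theorem \cite{voiculescu91,nica}, for every non-commutative polynomial $p$, the expectation $\E{\tau(p(\W_1,\W_2))}$ tends to $\langle\Omega,p(s_1,s_2)\Omega\rangle$. Here $\Omega$ is the vacuum of the full Fock space over $\mathbb{C}^2$, and $s_j$ is the sum of the creation and annihilation operators of the $j$-th basis vector. The tensor powers of the unit vector $f=(\alpha,\mathrm{i}\beta)$ are orthonormal, and $x=\alpha s_1+\mathrm{i}\beta s_2$ satisfies
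\begin{equation}
    x\,\Omega=f,\qquad x\,f^{\otimes\ell}=f^{\otimes(\ell+1)}+(\alpha^2-\beta^2)f^{\otimes(\ell-1)}\quad(\ell\geq1).
\end{equation}
This is \eqref{eq:T}, so $\mm{n}{m}(\rho)=\langle x^m\Omega,x^n\Omega\rangle=\langle T^me_0,T^ne_0\rangle$. A reader who takes asymptotic freeness for granted, as \cite{dessertaine} does, may therefore go from this paragraph straight to \eqref{eq:column}.

The same picture shows the limits of the method. For $|\rho|<1$, the span of the $f^{\otimes\ell}$ is invariant under $x$ but not under its adjoint, so $T$ does not model arbitrary words. For instance, $\omega(\X\Xt)=\rho^2$, whereas the true moment is $\omega(\Xt\X)=1$. This is why every $\Xt$ stands on the left in \eqref{eq:induction}. We have not addressed the words with more than two blocks, or the asymptotics as $n,m\to\infty$, which are also studied in \cite{dessertaine}.

\end{document}
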